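# Combined Approximations for Uniform Operational Consistent Query Answering beyond Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform operational consistent query answering asks for the fraction of operational repairs of an inconsistent database that entail a candidate answer. Calautti, Livshits, Pieris and Schneider gave a fully polynomial-time randomized approximation scheme (FPRAS) for this fraction in combined complexity, for primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth. We extend their theorem to all *simplifiable* sets of functional dependencies. These include the sets with at most two keys per relation and the sets whose left-hand sides form a chain in each relation. At the same time, we allow unions of conjunctive queries of bounded *grouped width*, a version of fractional hypertreewidth that admits restricted self-joins. For these queries we prove that, under any class of sets of functional dependencies, a combined FPRAS exists exactly when consistent subsets can be approximately counted. Unless RP = NP, a non-simplifiable set admits no FPRAS even for a one-atom query, apart from an explicit exceptional family that we leave open.

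## 1 Introduction

In the operational approach to consistent query answering (CQA), due to Calautti, Libkin and Pieris [6], a database is repaired by resolving one conflict at a time. Each step deletes one or both of two conflicting facts. Under the uniform repairs semantics [7], all outcomes count equally, and a candidate answer is scored by the fraction of outcomes in which it holds.

**Example 1.1.** Suppose that both attributes of Staff(id, email) are keys, and consider the facts Staff(1, *a*), Staff(2, *a*) and Staff(2, *b*). The second fact conflicts with each of the others. There are five operational repairs: the empty set, the three singletons, and {Staff(1, *a*), Staff(2, *b*)}. The query asking whether somebody has the address *a* therefore scores 3/5. ∎

Computing this score is ♯P-hard already for primary keys, but in that case every fixed conjunctive query (CQ) admits an FPRAS [7]. Calautti, Livshits, Pieris and Schneider [8] obtained an FPRAS with the query as part of the input, provided that it is self-join-free and has bounded generalized hypertreewidth. To our knowledge, theirs is the most general combined approximation known for the problem. Van Bremen and Meel [5] proved an analogous result for tuple-independent probabilistic databases; see [1] for its limits.

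The proof in [8] relies on primary keys in two places. A repair consists of independent choices, one for each key value, which a tree automaton can read in turn. Moreover, the total number of repairs is easy to compute. Both properties fail for the schema of Example 1.1. There, repairs are essentially the matchings of a bipartite graph, and counting these is ♯P-hard [21]. We ask which constraints nevertheless allow a combined FPRAS.

### 1.1 Our Contributions

Our main result, Theorem 3.4, is a combined FPRAS for simplifiable sets of functional dependencies (FDs) and unions of CQs of bounded grouped width. The schema, the FDs and the query are all part of the input. The query class contains that of [8]. For a suitable bound on the width, it also contains the self-join-free CQs of bounded fractional hypertreewidth, any fixed union of CQs, and some CQs with arbitrarily many self-joins.

The main step is a transfer theorem, Theorem 3.6, which holds for *every* class of sets of FDs. It says that these queries admit a combined FPRAS if and only if the number of consistent subsets of a database admits an FPRAS. We then give the latter FPRAS for simplifiable sets, using the approximation of the permanent by Jerrum, Sinclair and Vigoda [12].

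We also show that, unless RP = NP, simplifiability is necessary outside an exceptional family. That family does not arise if each relation has an attribute mentioned in no FD. Nor does it arise for sets of keys if each relation has a non-key attribute. In both cases we obtain a dichotomy (Corollary 3.5).

Several ingredients come from earlier work. Simplifiability is our formulation of the criterion of Livshits, Kimelfeld and Roy [16] for computing optimal subset repairs. Our counting recursion follows their algorithm, and our lower bound adapts their case analysis. Fractional width was used for approximately counting query answers in [10].

The transfer theorem repeatedly replaces a distribution by a small weighted sample. The weights are in the style of Karp, Luby and Madras [14], and their analysis is a sensitivity bound as used for coresets and sparsifiers [15, 20]. Passing samples up a tree or circuit is central to the counting algorithms of [3, 18, 22], among which the weighted lists of Vatsa and Eiers [22] are closest to our procedure. Related ideas appear in work on automata with implicitly given label sets [3, 19] and on domain reduction [4]. In our setting each leaf of the tree is an entire repaired relation, whose facts may be arbitrarily correlated.

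## 2 Preliminaries

**Relational Databases.** A schema is a finite non-empty set of relation names $R$, each with a set $\mathsf{att}(R)$ of attributes. A database $D$ is a finite set of facts, and $D_R$ is its set of $R$-facts. The *agreement set* of two $R$-facts consists of the attributes on which they have equal values.

**Functional Dependencies.** An FD has the form $R:X\to X'$ with $X,X'\subseteq\mathsf{att}(R)$. If $X'=\mathsf{att}(R)$, we call the FD, and also $X$, a *key*. A set of *primary keys* has at most one key per relation name. A set $\Sigma$ of FDs always comes with its schema.

A set $S\subseteq\mathsf{att}(R)$ is *closed* if $X\subseteq S$ implies $X'\subseteq S$ for every $R:X\to X'$ in $\Sigma$. The least closed superset of $S$ is $\mathsf{cl}(S)$. Two $R$-facts *conflict* if their agreement set is not closed, and a database is *consistent* if it has no conflicts. We write $Z(D)$ for the number of consistent subsets of $D$. For a set $F$ of facts, $\Gamma[F]$ consists of $F$ and all facts that conflict with a member of $F$.

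**Conjunctive Queries.** CQs $Q(\bar x)$ may contain constants and have the usual homomorphism semantics. As in [8], width is measured on the non-answer variables only. Let $V_R$ be the set of these variables that occur in $R$-atoms. For a set $X$ of variables, $\rho^*(X)$ is the least total of non-negative weights on the atoms such that, for each $x\in X$, the atoms containing $x$ have total weight at least one.

A *tree decomposition* assigns bags of variables to the nodes of a tree so that the variables of each atom lie in one bag, and the bags containing any given variable form a subtree. We call it *grouped* if each $V_R$ lies in one bag. The *grouped width* of $Q$ is the minimum, over its grouped tree decompositions, of the largest value of $\rho^*$ on a bag. Let $\mathsf{UGW}_k$ be the class of finite unions of CQs that each have grouped width at most $k$. Different disjuncts may share relation names.

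For self-join-free CQs, grouped width is fractional hypertreewidth. This is at most the generalized hypertreewidth, and can stay bounded while the latter grows [11]. Every CQ with at most $k$ atoms is in $\mathsf{UGW}_k$. Furthermore, $\mathsf{UGW}_2$ contains the paths
$$R_1(x_0,x_1),\dots,R_m(x_{m-1},x_m),R_m(x_m,x_{m+1}),\dots,R_1(x_{2m-1},x_{2m}),$$
as witnessed by the bags $V_{R_1},\dots,V_{R_m}$. Finally, $\mathsf{FACT}\subseteq\mathsf{UGW}_1$ is the class of queries $\mathrm{Ans}(\bar x)\text{ :- }R(\bar x)$ with distinct variables $\bar x$.

## 3 Uniform Operational CQA

**Operational Repairs.** We use the definitions of [6, 7]. A *justified operation* takes two conflicting facts of the current database and deletes one or both. An *operational repair* of $D$ is a consistent database reachable from $D$ by justified operations. Let $\mathsf{ORep}(D,\Sigma)$ be the set of these repairs. The *repair relative frequency* of a tuple $\bar c$ is
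$$\mathsf{RF}(D,\Sigma,Q,\bar c)=\frac{|\{D'\in\mathsf{ORep}(D,\Sigma):\bar c\in Q(D')\}|}{|\mathsf{ORep}(D,\Sigma)|}.$$

We need the following elementary description (cf. [7]).

**Lemma 3.1.** *The operational repairs of $D$ are the consistent subsets of $D$ that contain every fact involved in no conflict.*

*Proof.* A fact without conflicts is never deleted. Conversely, let $I$ be a subset as in the statement, and let $C$ be a component of the conflict graph with at least two facts. Put $S=I\cap C$ if this is non-empty, and otherwise let $S$ be a conflicting pair in $C$. Delete the facts of $C\setminus S$ in order of decreasing distance from $S$. Each deletion is justified by a neighbour closer to $S$. If $I\cap C=\emptyset$, finish by deleting the pair $S$. ∎

### 3.1 Problem of Interest

For a class $\mathsf C$ of sets of FDs and a class $\mathsf Q$ of queries, we study the following problem.

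> **PROBLEM:** $\mathsf{OCQA}^{\mathsf{ur}}[\mathsf C,\mathsf Q]$
>
> **INPUT:** A database $D$, a set $\Sigma\in\mathsf C$, a query $Q(\bar x)\in\mathsf Q$, and a tuple $\bar c$.
>
> **OUTPUT:** $\mathsf{RF}(D,\Sigma,Q,\bar c)$.

An FPRAS also receives $0<\epsilon,\delta<1$. It must achieve relative error at most $\epsilon$ with probability at least $1-\delta$, in time polynomial in the whole input, $1/\epsilon$ and $\log(1/\delta)$.

For $Y\subseteq\mathsf{att}(R)$, let $\mathsf{Min}(Y)$ be the family of inclusion-minimal non-closed supersets of $Y$. These are the minimal members of
$$\{Y\cup X:\ (R:X\to X')\in\Sigma,\ X'\not\subseteq Y\cup X\},\tag{1}$$
so they are computable in polynomial time.

**Definition 3.2 (Simplifiable FDs).** For a relation name $R$, put $Y_0=\emptyset$. As long as $\mathsf{Min}(Y_i)$ has one member, or two members with the same closure, let $Y_{i+1}$ be that closure. The sequence strictly increases and so ends at some $Y_r$. The *residue* of $R$ is $\mathsf{Min}(Y_r)$.

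The set $\Sigma$ is *simplifiable* if all residues are empty, and $\mathsf{SIMP}$ is the class of such sets. A residue is *exceptional* if it has at least three members, each has closure $\mathsf{att}(R)$, and every three distinct members have union $\mathsf{att}(R)$. ∎

Steps with one member correspond to the common-lhs and consensus rules of [16], and steps with two members to the lhs-marriage rule. By (1), $\mathsf{SIMP}$ contains every set in which the FDs of each relation are at most two keys, or have left-hand sides that form a chain. It also contains sets of neither kind, such as $\{A\to B,\ B\to A,\ AC\to E\}$.

We first record what cannot be achieved.

**Theorem 3.3.** *Unless* RP = NP, *the following hold.*

1. *If $\Sigma$ has a residue that is neither empty nor exceptional, then $\mathsf{OCQA}^{\mathsf{ur}}[\{\Sigma\},\mathsf{FACT}]$ has no FPRAS.*
2. *There is no combined FPRAS for primary keys and acyclic CQs that mention each relation name at most twice.*

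Item (2) explains why our decompositions keep the atoms of one relation together. Our main result follows.

**Theorem 3.4.** *For every $k>0$, $\mathsf{OCQA}^{\mathsf{ur}}[\mathsf{SIMP},\mathsf{UGW}_k]$ admits an FPRAS.*

**Corollary 3.5.** *Assume* RP ≠ NP, *and fix $k>0$ and $\Sigma$.*

1. *Suppose that each relation has an attribute mentioned in no FD. Then $\mathsf{OCQA}^{\mathsf{ur}}[\{\Sigma\},\mathsf{UGW}_k]$ admits an FPRAS if and only if $\Sigma$ is simplifiable.*
2. *Suppose that $\Sigma$ consists of keys, and each relation has an attribute lying in none of its keys. Then the problem admits an FPRAS if and only if each relation has at most two minimal keys.*

*Proof.* In (1), the unmentioned attribute enters no $Y_i$ and no member of $\mathsf{Min}(Y_i)$, so no residue is exceptional. In (2), $\mathsf{Min}(\emptyset)$ consists of the minimal keys of the relation in $\Sigma$. If there are at most two, the residue is empty. Otherwise they form the residue, which is not exceptional. Now apply Theorems 3.3 and 3.4. ∎

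### 3.2 Plan of Attack

We pass through a problem that involves no query.

> **PROBLEM:** $\sharp\mathsf{Cons}[\mathsf C]$
>
> **INPUT:** A database $D$ and a set $\Sigma\in\mathsf C$.
>
> **OUTPUT:** $Z(D)$.

**Theorem 3.6.** *For every class $\mathsf C$ of sets of FDs, the following are equivalent.*

1. *$\mathsf{OCQA}^{\mathsf{ur}}[\mathsf C,\mathsf{FACT}]$ admits an FPRAS.*
2. *$\sharp\mathsf{Cons}[\mathsf C]$ admits an FPRAS.*
3. *For every $k>0$, $\mathsf{OCQA}^{\mathsf{ur}}[\mathsf C,\mathsf{UGW}_k]$ admits an FPRAS.*

**Theorem 3.7.** *$\sharp\mathsf{Cons}[\mathsf{SIMP}]$ admits an FPRAS.*

Together these give Theorem 3.4. The substantial part of Theorem 3.6 is the implication from (2) to (3), for which Sections 4 and 5 develop the algorithm. The remaining proofs are in the appendices.

## 4 Compressing a Distribution

Let $\Omega$ and $P$ be finite sets, and let $\sigma:\Omega\to2^P$. A *measure* is a function $\nu:\Omega\to\mathbb R_{\ge0}$, and we write $\nu(g)=\sum_\omega\nu(\omega)g(\omega)$. For $A\subseteq P$, let $\mathsf{hit}_A(\omega)$ be 1 if $\sigma(\omega)\cap A\neq\emptyset$, and 0 otherwise. A *coverage function* is a non-negative linear combination of the functions $\mathsf{hit}_A$.

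We want a measure of small support that approximately preserves $\nu(g)$ for a coverage function $g$ that we do not know. Since $\nu(g)$ may be exponentially small, sampling directly from $\nu$ does not suffice.

> **The procedure $\mathsf{Compress}(\nu,\sigma,N)$**
>
> 1. For $a\in P$, let $p_a=\sum_{\omega:\,a\in\sigma(\omega)}\nu(\omega)$. Let $P^+=\{a:p_a>0\}$. If $P^+=\emptyset$, return the zero measure.
> 2. Independently for $j=1,\dots,N$, choose $a\in P^+$ uniformly and draw $\omega_j$ from $\nu$ conditioned on $a\in\sigma(\omega)$.
> 3. Return the measure $\hat\nu$ obtained by placing weight $w(\omega_j)/N$ on $\omega_j$ for each $j$, where
> $$w(\omega)=\frac{|P^+|}{\sum_{a\in\sigma(\omega)}1/p_a}.$$

**Lemma 4.1.** *Let $g$ be a coverage function, let $0\le\psi\le g$ be any function, and let $\eta>0$. Then*
$$\Pr\big(|\hat\nu(\psi)-\nu(\psi)|>\eta\,\nu(g)\big)\le\frac{|P|}{N\eta^2}.$$

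*Proof.* Let $\Omega^+$ consist of the $\omega$ with $\nu(\omega)>0$ and $\sigma(\omega)\ne\emptyset$. Only these contribute to $\nu(\psi)$, and they satisfy $\sigma(\omega)\subseteq P^+$. If $P^+=\emptyset$, then $\nu(\psi)=\hat\nu(\psi)=0$. Otherwise every draw lies in $\Omega^+$, and it equals $\omega$ with probability
$$\frac1{|P^+|}\sum_{a\in\sigma(\omega)}\frac{\nu(\omega)}{p_a}=\frac{\nu(\omega)}{w(\omega)}.$$
Hence $\xi=w(\omega_1)\psi(\omega_1)$ has mean $\nu(\psi)$.

If $\omega\in\Omega^+$ and $a\in\sigma(\omega)\cap A$, then $w(\omega)\le|P|\,p_a\le|P|\,\nu(\mathsf{hit}_A)$. Thus $w(\omega)\,\mathsf{hit}_A(\omega)\le|P|\,\nu(\mathsf{hit}_A)$ for every $A$. Taking non-negative combinations gives
$$w(\omega)\,g(\omega)\le|P|\,\nu(g).$$
Therefore $0\le\xi\le|P|\,\nu(g)$ and $\mathbb E[\xi^2]\le|P|\,\nu(g)^2$. If $\nu(g)=0$, then $\xi=0$ and there is no error. Otherwise, apply Chebyshev's inequality to $\hat\nu(\psi)$, which is the average of $N$ independent copies of $\xi$. ∎

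## 5 Combined Approximation

Our algorithm applies to any random subdatabase whose relations are independent and can be accessed as follows. We say that $x$ is *within $e^{\pm\gamma}$* of $y$ if $e^{-\gamma}y\le x\le e^\gamma y$.

**Definition 5.1 (Access).** Let $\mu_R$ be a probability distribution on the subsets of $D_R$. Let $\pi(F)=\Pr_{\omega\sim\mu_R}(F\subseteq\omega)$, and assume that each $\pi(F)$ is zero or at least $2^{-|D|}$. An *access procedure* receives $F\subseteq D_R$ and $0<\gamma<1$. In time polynomial in the input size and $1/\gamma$, it decides whether $\pi(F)=0$. If $\pi(F)>0$, it also returns

- a number that is within $e^{\pm\gamma}$ of $\pi(F)$ with probability at least $1-\gamma$, and
- a sample from $\mu_R$ conditioned on $F\subseteq\omega$, up to total variation distance $\gamma$, which always lies in the support of that conditional distribution. ∎

**Theorem 5.2.** *Fix $k>0$. Given $D$, $Q\in\mathsf{UGW}_k$, $\bar c$, and an access procedure for each $\mu_R$, there is an FPRAS for $\Pr_{\omega\sim\mu}(\bar c\in Q(\omega))$, where $\mu$ is the product of the $\mu_R$.*

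We first treat a Boolean CQ $q$ of grouped width at most $k$, viewed as a set of atoms. Let $m$ be the number of relation names in the schema.

**Normal Form.** A *name tree* is a rooted tree whose leaves are the $m$ relation names and whose inner nodes have two children each. For a node $t$, let $q_t$ and $D_t$ be the atoms and the facts whose relation name is a leaf below $t$, possibly $t$ itself. For a leaf $t=R$, put $X_t=V_R$. For an inner node $t$, let $X_t$ be the set of variables shared by $q_t$ and $q\setminus q_t$. The next lemma is proved in Appendix D.

**Lemma 5.3.** *For fixed $k$, one can compute in polynomial time a name tree and, for each node $t$, a set $P_t$ of assignments to $X_t$, such that $h|_{X_t}\in P_t$ for every homomorphism $h$ from $q$ to $D$. Moreover, $a(q_t)\subseteq D$ for each leaf $t$ and each $a\in P_t$.*

**Auxiliary Notions.** Two assignments are *compatible* if they agree on their common variables. For $\omega\subseteq D_t$, we define its *profile* $\sigma_t(\omega)\subseteq P_t$. At a leaf,
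$$\sigma_t(\omega)=\{a\in P_t:a(q_t)\subseteq\omega\}.$$
At a node $t$ with children $l$ and $r$ we have $X_t\subseteq X_l\cup X_r$, and we put
$$\sigma_t(\omega)=P_t\cap\{(b\cup b')|_{X_t}:\ b\in\sigma_l(\omega\cap D_l),\ b'\in\sigma_r(\omega\cap D_r)\text{ compatible}\}.$$
Profiles are computable in polynomial time. They record all that the query needs to know about $\omega$.

**Lemma 5.4.** *For $\omega'\subseteq D\setminus D_t$, let $A_t(\omega')$ be the set of $a\in P_t$ that are compatible with some homomorphism from $q\setminus q_t$ to $\omega'$. For every $\omega\subseteq D_t$,*
$$\omega\cup\omega'\models q\iff\sigma_t(\omega)\cap A_t(\omega')\neq\emptyset.$$

*Proof.* We use two properties:

- (i) Every $a\in\sigma_t(\omega)$ extends to a homomorphism from $q_t$ to $\omega$.
- (ii) If $h$ is a homomorphism from $q$ to $D$ with $h(q_t)\subseteq\omega$, then $h|_{X_t}\in\sigma_t(\omega)$.

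Both hold at leaves, and we argue by induction. For (i), the variables shared by $q_l$ and $q_r$ lie in $X_l\cap X_r$. Homomorphisms extending compatible $b$ and $b'$ can therefore be united. For (ii), take $b=h|_{X_l}$ and $b'=h|_{X_r}$, and recall that $h|_{X_t}\in P_t$.

The forward implication of the lemma follows from (ii). The converse follows from (i), because the variables shared by $q_t$ and $q\setminus q_t$ lie in $X_t$. ∎

At the root, the lemma shows that $\omega\models q$ can be tested in polynomial time. Let $\mathbf 1_q$ be the indicator of this event.

**The Procedure $\mathsf{Est}$.** To accommodate unions, the procedure takes a polynomial-time computable function $\varphi:2^D\to\{0,1\}$. It also takes parameters $0<\epsilon,\beta<1$. Products of measures are defined by $(\nu_l\otimes\nu_r)(\omega)=\nu_l(\omega\cap D_l)\,\nu_r(\omega\cap D_r)$.

> **The procedure $\mathsf{Est}(q,\varphi,\epsilon,\beta)$**
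>
> 1. Compute the name tree and the sets $P_t$. Put $s=2m-1$, $n=1+\max_t|P_t|$, $\eta=\epsilon/(6s)$ and $N=\lceil4sn/(\beta\eta^2)\rceil$.
> 2. Visit the $s$ nodes, children before parents. At a leaf $t=R$, let $\nu_t=\mathsf{Compress}(\mu_R,\sigma_t,N)$. At a node $t$ with children $l,r$, let $\nu_t=\mathsf{Compress}(\nu_l\otimes\nu_r,\sigma_t,N)$.
> 3. Return $\nu_{\mathrm{root}}(\varphi\cdot\mathbf 1_q)$.

The calls at leaves use the access procedures. The calls at inner nodes work on explicit lists of at most $N^2$ weighted sets. Appendix E accounts for inexact access and finite precision, and proves the following.

**Lemma 5.5.** *$\mathsf{Est}$ can be implemented in time polynomial in the input size, $1/\epsilon$ and $1/\beta$, with the following guarantee. Given any outcome of the earlier calls, the output $\nu_t$ of a call can be coupled with the output $\hat\nu$ of an exact call on the same arguments so that, with probability at least $1-\beta/(2s)$,*
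$$(1-\eta)\hat\nu\le\nu_t\le(1+\eta)\hat\nu\quad\text{pointwise.}$$

**Lemma 5.6.** *With probability at least $1-\beta$, the output of $\mathsf{Est}$ differs from $\mu(\varphi\cdot\mathbf 1_q)$ by at most $\epsilon\,\mu(\mathbf 1_q)$.*

*Proof.* We track a product measure on the subsets of $D$. Initially it is $\Pi_0=\mu$. Suppose that the $j$-th call is at node $t$ and has input $\nu$. Then $\Pi_{j-1}=\nu\otimes\nu'$, where $\nu'$ is the product of the remaining factors and is a measure on the subsets of $D\setminus D_t$. Put $\Pi_j=\nu_t\otimes\nu'$. Thus $\Pi_s=\nu_{\mathrm{root}}$. Let $u_j=\Pi_j(\mathbf 1_q)$ and $v_j=\Pi_j(\varphi\cdot\mathbf 1_q)$.

Condition on the first $j-1$ calls. This fixes $\nu$, $\nu'$ and the functions
$$g(\omega)=\sum_{\omega'}\nu'(\omega')\,\mathbf 1_q(\omega\cup\omega'),\qquad\psi(\omega)=\sum_{\omega'}\nu'(\omega')\,(\varphi\cdot\mathbf 1_q)(\omega\cup\omega').$$
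By Lemma 5.4, $g=\sum_{\omega'}\nu'(\omega')\,\mathsf{hit}_{A_t(\omega')}$ is a coverage function. Also $0\le\psi\le g$, and
$$\nu(g)=u_{j-1},\quad\nu(\psi)=v_{j-1},\quad\nu_t(g)=u_j,\quad\nu_t(\psi)=v_j.$$

Apply Lemma 4.1 to $g$ and to $\psi$, and use the coupling of Lemma 5.5. Except with probability $2n/(N\eta^2)+\beta/(2s)\le\beta/s$, both $\theta\in\{g,\psi\}$ satisfy
$$|\nu_t(\theta)-\nu(\theta)|\le\eta\,\hat\nu(g)+\eta\,\nu(g)\le3\eta\,\nu(g).$$
With probability at least $1-\beta$, this holds at every call. In that case $u_j\le(1+3\eta)^ju_0$ and $|v_j-v_{j-1}|\le3\eta\,u_{j-1}$ for all $j$. Summing gives
$$|v_s-v_0|\le\big((1+3\eta)^s-1\big)u_0\le(e^{\epsilon/2}-1)u_0\le\epsilon u_0.\qquad∎$$

**The Proof of Theorem 5.2.** Substitute $\bar c$ for the answer variables, discarding any disjunct whose head does not match $\bar c$. This gives Boolean CQs $q_1,\dots,q_\ell$ of grouped width at most $k$. If none remains, return zero.

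As in [14], we charge each outcome to the first disjunct that it satisfies. Let $\varphi_i$ indicate that none of $q_1,\dots,q_{i-1}$ holds. This function is computable in polynomial time, and the target probability is $p=\sum_i\mu(\varphi_i\cdot\mathbf 1_{q_i})$. Return
$$\sum_{i=1}^{\ell}\mathsf{Est}\big(q_i,\varphi_i,\epsilon/\ell,1/(4\ell)\big).$$
Since $\mu(\mathbf 1_{q_i})\le p$ for each $i$, Lemma 5.6 bounds the error by $\epsilon p$ with probability at least $3/4$. The median of $O(\log(2/\delta))$ independent runs fails with probability at most $\delta$. ∎

## 6 Concluding Remark

Theorem 5.2 is not specific to operational repairs. Consider classical subset repairs, that is, maximal consistent subsets, under FDs whose left-hand sides form a chain in each relation. In the terminology of Appendix C, a group at the last level has one subset repair. For any other group, the number is a product over the values of $M_1$, each factor being the sum of the numbers for the subgroups with that value. This gives exact counting and uniform sampling, as in [9].

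The subset repairs of $D_R$ that contain a consistent set $F$ are the unions of $F$ with subset repairs of $D_R\setminus\Gamma[F]$. Access procedures therefore exist, and the data-complexity FPRAS of [9] extends to a combined FPRAS for $\mathsf{UGW}_k$.

We leave open the non-simplifiable sets whose non-empty residues are all exceptional. Examples over $R(A,B,C)$ are the keys $A,B,C$ and the keys $AB,AC,BC$. By Theorem 3.6, each such case is equivalent to the query-free question of whether $Z(D)$ can be approximated.

## A Proof of Theorem 3.3

We use Theorem 3.6 and the sampler of Appendix B, neither of which depends on this appendix. We also use the standard fact that NP ⊆ BPP implies RP = NP.

### A.1 Item (1)

Suppose that the FPRAS exists. By Theorem 3.6, $\sharp\mathsf{Cons}[\{\Sigma\}]$ then has an FPRAS as well. Let $\mathsf{Min}(Y)$ be the residue in question, let $R$ be its relation name, and put $U=\mathsf{att}(R)$. By minimality,
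$$Y\subseteq S\subsetneq M\in\mathsf{Min}(Y)\quad\Longrightarrow\quad S\text{ is closed}.\tag{2}$$

**Case 1: two members $M_1,M_2$ have different closures.** Number them so that $M_1\not\subseteq C$, where $C=\mathsf{cl}(M_2)$. We reduce from Max-Cut.

Given a graph $(V,E)$, put $K=3(|V|+2)$. For each triple $c=(b,e,j)\in\{0,1\}\times E\times\{1,\dots,K\}$ and each endpoint $u$ of $e$, create an $R$-fact $f_{u,c}$ with the following values.

| Attributes | Value |
|---|---|
| $M_1\cap M_2$ | $0$ |
| $M_2\setminus M_1$ | $u$ |
| $(M_1\cap C)\setminus M_2$ | $b$ |
| $C\setminus(M_1\cup M_2)$ | $(u,b)$ |
| $M_1\setminus C$ | $c$ |
| $U\setminus(M_1\cup C)$ | $(u,c)$ |

For $(u,c)\ne(u',c')$, with $b'$ the first entry of $c'$, the agreement set of the two facts is as follows. The last two rows use (2).

| Condition | Agreement set | Conflict |
|---|---|---|
| $u\ne u'$, $c=c'$ | $M_1$ | yes |
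| $u=u'$, $b\ne b'$ | $M_2$ | yes |
| $u=u'$, $b=b'$, $c\neq c'$ | $C$ | no |
| $u\ne u'$, $b=b'$, $c\ne c'$ | $M_1\cap C$ | no |
| $u\ne u'$, $b\ne b'$ | $M_1\cap M_2$ | no |

None of these sets is $U$, so the facts are distinct. Let $D$ be the resulting database.

A subset of $D$ *follows* $\tau:V\to\{0,1\}$ if each of its facts $f_{u,(b,e,j)}$ has $b=\tau(u)$. Every consistent subset follows some $\tau$. A subset that follows $\tau$ is consistent exactly when it has at most one fact for each $c$. For each pair $(e,j)$, this leaves $2\cdot2$ choices if $\tau$ cuts $e$, and $3\cdot1$ choices otherwise.

Put $L=(4/3)^K$, and let $\kappa$ be the size of a maximum cut. Then
$$3^{K|E|}L^{\kappa}\le Z(D)\le2^{|V|}\,3^{K|E|}L^{\kappa}.$$
Since $L>2^{|V|+2}$, an estimate of $Z(D)$ within a factor of two determines $\kappa$. Hence NP ⊆ BPP.

**Case 2: all members have the same closure.** There are at least three members, since the sequence of Definition 3.2 has stopped. If every three of them covered $U$, their common closure would be $U$ and the residue would be exceptional. So there are distinct members with $W=M_1\cup M_2\cup M_3\ne U$.

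Finding a maximum *packing*, that is, a largest set of edge-disjoint triangles, is APX-hard in tripartite graphs [2]. Take such a graph with $t\ge1$ triangles and maximum packing size $\alpha$. Fix an integer $d\ge1$ and put $K=(8(t+1))^d$.

Create one fact for each triangle $T=(v_1,v_2,v_3)$, with $v_i$ in the $i$-th part, and each $j\in\{1,\dots,K\}$. An attribute $A\in W$ receives the tuple $(v_i:A\notin M_i)$. An attribute outside $W$ receives $(T,j)$.

If two triangles differ exactly in the non-empty set $J$ of coordinates, their facts have agreement set $\bigcap_{i\in J}M_i$. By (2), these facts conflict exactly when $|J|=1$, that is, when the triangles share an edge. Distinct facts of one triangle have agreement set $W$. Hence the facts of one triangle have $\lambda$ non-empty consistent subsets, where $\lambda=2^K-1$ if $W$ is closed and $\lambda=K$ otherwise.

The triangles used by a consistent subset therefore form a packing, and each packing of size $i$ arises from exactly $\lambda^i$ subsets. There are at most $(t+1)^\alpha$ packings, and $\lambda\ge K$. So the fraction of consistent subsets that use fewer than $(1-1/d)\alpha$ triangles is at most
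$$\frac{(t+1)^\alpha\lambda^{(1-1/d)\alpha}}{\lambda^\alpha}\le8^{-\alpha}\le\frac18.$$
Sample a consistent subset within total variation distance $1/8$ of uniform, as in Appendix B. With probability at least $3/4$, this yields a packing of size at least $(1-1/d)\alpha$. The running time is polynomial for each fixed $d$, so APX-hardness gives NP ⊆ BPP. ∎

### A.2 Item (2)

We reduce from 3-Colorability. For each edge $e$ of a graph, oriented arbitrarily as $(u,v)$, include the atoms
$$R_e(0,x_u),\quad R_e(0,y_e),\quad S_e(y_e,x_v).$$
Each relation name occurs at most twice. The query is acyclic, since its variables form a forest of stars.

The first attribute of $R_e$ is a key, and $S_e$ has no key. The database contains $R_e(0,i)$ for $i\in\{1,2,3\}$, and $S_e(i,j)$ for distinct $i,j\in\{1,2,3\}$.

In a repair, the key forces $y_e=x_u$, so a homomorphism gives a proper coloring. Conversely, a proper coloring gives a repair that entails the query: keep the $R_e$-fact carrying the color of $u$. The frequency is thus positive exactly when the graph is 3-colorable, and an FPRAS would decide this with bounded error. ∎

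## B Proof of Theorem 3.6

The implication from (3) to (1) is immediate. For the other two, note that every database $E$ and fact $f\in E$ satisfy
$$Z(E)=Z(E\setminus\{f\})+Z(E\setminus\Gamma[\{f\}]).\tag{3}$$

**From (1) to (2).** If $f$ has no conflict in $E$, then $Z(E)=2Z(E\setminus\{f\})$. Otherwise, Lemma 3.1 shows that the fraction of operational repairs of $E$ containing $f$ is
$$r=Z(E\setminus\Gamma[\{f\}])/Z(E),$$
because the conflict-free facts of $E$ contribute the same power of two to both counts. The second term in equation (3) is at most the first. Hence $r\le1/2$ and $Z(E)=Z(E\setminus\{f\})/(1-r)$.

An estimate of $r$ with relative error $\gamma$ thus estimates $1-r$ with relative error at most $\gamma$. Delete the facts of $D$ one at a time and multiply the estimated factors. Taking $\gamma=\epsilon/(4|D|)$ and failure probability $\delta/|D|$ in each call gives an FPRAS for $Z(D)$.

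**From (2) to (3).** We first obtain a sampler by the self-reduction of [13]. Given a non-empty database $E$, pick $f\in E$. With probability $Z(E\setminus\Gamma[\{f\}])/Z(E)$, keep $f$ and continue with $E\setminus\Gamma[\{f\}]$. Otherwise continue with $E\setminus\{f\}$. By equation (3), the result is a uniformly random consistent subset.

There are at most $|E|$ steps. The FPRAS lets us simulate each within total variation distance $\gamma/|E|$, truncating estimated probabilities to $[0,1]$. The output is then always consistent, and its distribution is within distance $\gamma$ of uniform.

Conflicts occur only within a relation. By Lemma 3.1, the uniform distribution on $\mathsf{ORep}(D,\Sigma)$ is therefore the product of the uniform distributions $\mu_R$ on $\mathsf{ORep}(D_R,\Sigma)$.

Let $C$ be the set of facts of $D_R$ that have a conflict. If $F\subseteq D_R$ is inconsistent, then $\pi(F)=0$. Otherwise the repairs of $D_R$ containing $F$ are, bijectively, the sets
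$$(D_R\setminus C)\cup F\cup I,\qquad I\text{ a consistent subset of }C\setminus\Gamma[F].$$
Thus $\pi(F)=Z(C\setminus\Gamma[F])/Z(C)\ge2^{-|D|}$. The FPRAS estimates this ratio, and the sampler draws $I$. This is an access procedure, so Theorem 5.2 applies. ∎

## C Proof of Theorem 3.7

Since $Z(D)=\prod_RZ(D_R)$, we consider one non-empty $D_R$. Let $Y_0,\dots,Y_r$ be as in Definition 3.2. A *group of level $i$* is an equivalence class of $D_R$ under agreement on $Y_i$. The only group of level 0 is $D_R$. For a group $E$, let $z(E)=Z(E)-1\ge1$.

**The Recursion.** As $\mathsf{Min}(Y_r)=\emptyset$, every superset of $Y_r$ is closed. Hence $z(E)=2^{|E|}-1$ at level $r$.

Let $E$ have level $i<r$, and write $\mathsf{Min}(Y_i)=\{M_1,M_2\}$, possibly with $M_1=M_2$. Form a bipartite multigraph with the $M_1$-values in $E$ on the left and the $M_2$-values on the right. Each subgroup $G\subseteq E$ of level $i+1$ is an edge joining its two values. This is well defined because $M_1\cup M_2\subseteq Y_{i+1}$.

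Take facts from two distinct subgroups. Their agreement set $S$ contains $Y_i$ but not $Y_{i+1}$. If $S$ contains $M_1$ or $M_2$, then $\mathsf{cl}(S)\supseteq Y_{i+1}$, so $S$ is not closed. Otherwise $S$ contains no member of $\mathsf{Min}(Y_i)$, so it is closed. The facts therefore conflict exactly when their edges share an endpoint. It follows that $z(E)=\Phi_E\big((z(G))_G\big)$, where
$$\Phi_E\big((x_G)_G\big)=\sum_{\mathcal M\text{ a non-empty matching}}\ \prod_{G\in\mathcal M}x_G.$$

**Evaluating $\Phi_E$.** Let the two sides have $n_1$ and $n_2$ vertices. Let $B_{uv}$ be the sum of $x_G$ over the edges from $u$ to $v$. Form a square matrix whose first $n_1$ rows are $(B\mid I_{n_1})$ and whose last $n_2$ rows consist of ones.

A choice of distinct columns with non-zero entries for the first $n_1$ rows describes a matching, with identity entries marking the unmatched left vertices. The remaining rows can then be assigned in $n_2!$ ways. So the permanent of the matrix is $n_2!\,(1+\Phi_E)$.

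The permanent of a matrix with non-negative rational entries, given in binary, admits an FPRAS [12]. If all $x_G\ge1$, then $\Phi_E\ge1$. Relative error $\gamma/8$ in the permanent then gives relative error at most $\gamma/4$ in $\Phi_E$. After rounding to a multiple of $2^{-\lceil\log_2(4/\gamma)\rceil}$, the estimate is within $e^{\pm\gamma}$ of $\Phi_E$.

**Accumulating Errors.** We compute values $\tilde z(E)$ from level $r$, where they are exact, back to level 0. For a group $E$ of level less than $r$, estimate $\Phi_E\big((\tilde z(G))_G\big)$ as above and truncate the result to $[1,2^{|E|}]$. All numbers then have polynomial length. Truncation cannot increase the error, since the interval contains $z(E)$.

Put $\mathrm{err}(E)=|\ln(\tilde z(E)/z(E))|$. The polynomial $\Phi_E$ is multilinear with non-negative coefficients. If all calls succeed, we therefore have
$$\mathrm{err}(E)\le\gamma+\sum_G\mathrm{err}(G).$$

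Let $a$ be the maximum arity. There are at most $a|D|$ calls over all relations, and each contributes $\gamma$ once to the total error. Take $\gamma=\epsilon/(2a|D|)$ and failure probability $\delta/(a|D|)$ per call. With probability at least $1-\delta$, the product of the numbers $1+\tilde z(D_R)$ is then within $e^{\pm\epsilon/2}$ of $Z(D)$. ∎

## D The Normal Form

We prove Lemma 5.3 from two published results.

- For fixed $k$, given a hypergraph of fractional hypertreewidth at most $k$, a tree decomposition of fractional width $O(k^3)$ can be found in polynomial time (Marx [17]).
- If a constraint satisfaction instance $I$ has explicitly listed relations and fractional edge cover number $\rho$, then its solutions can be listed in time $\|I\|^{\rho+O(1)}$ (Grohe and Marx [11]).

**The Tree.** Let $H$ be the hypergraph whose edges are the non-empty sets $V_R$. A grouped decomposition of $q$ is a tree decomposition of $H$. A fractional cover by atoms gives a cover by the sets $V_R$ of no greater weight. So $H$ has fractional hypertreewidth at most $k$, and we can apply Marx's algorithm. If $q$ has no variables, we take one empty bag instead.

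Each $V_R$ lies in a bag of a grouped decomposition of width at most $k$, so $\rho^*(V_R)\le k$. Composing the covers shows that each computed bag has $\rho^*=O(k^4)$.

Root the computed decomposition. For each relation name $R$, attach a new leaf with bag $V_R$ to a node whose bag contains $V_R$. Make the tree binary by duplicating nodes. By connectedness, a variable that occurs in new leaves both inside and outside the subtree of a node lies in that node's bag.

Now delete the subtrees without new leaves and suppress the nodes with one child. This does not change the set of names below any surviving node. We obtain a name tree with $\rho^*(X_t)=O(k^4)$ for every $t$.

**The Sets $P_t$.** If $X_t=\emptyset$, let $P_t$ consist of the empty assignment. Otherwise form a constraint satisfaction instance on $X_t$, with one constraint for each atom that meets $X_t$. Its relation is the projection of the atom's matches in $D$ to its variables in $X_t$.

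This instance has fractional edge cover number $\rho^*(X_t)$, so its set $P_t$ of solutions can be listed in polynomial time. Every homomorphism from $q$ to $D$ restricts to a solution. At a leaf, we finally discard any $a$ with $a(q_t)\not\subseteq D$, which removes no such restriction. ∎

## E Proof of Lemma 5.5

Put $\gamma=\min\{\eta/4,\ \beta/(2s(n+2N))\}$. A draw from an explicit rational distribution can be simulated with fair coins in polynomial time, within total variation distance $\gamma$ and without leaving its support.

**Accuracy.** At a leaf $t=R$, the event $a\in\sigma_t(\omega)$ is the event $a(q_t)\subseteq\omega$. The access procedure therefore determines $P^+$, estimates each $p_a$, and provides the conditional draws. We use independent calls and truncate the estimates to $[2^{-|D|},1]$. If all estimates are within $e^{\pm\gamma}$ of their targets, then so is each $w(\omega_j)$.

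At an inner node, we list the at most $N^2$ sets in the support of $\nu_l\otimes\nu_r$ and compute their profiles. We then compute each $p_a$ and each $w(\omega_j)$ exactly.

In both cases, we round each weight $w(\omega_j)/N$ to $\lceil\log_2(1/\gamma)\rceil+2$ significant bits. This changes it by a factor within $e^{\pm\gamma}$.

A call makes at most $n$ estimates and $2N$ random choices. It can thus be coupled with an exact call so that, except with probability $(n+2N)\gamma\le\beta/(2s)$, all estimates are accurate and the samples coincide. On this event, the weights agree within $e^{\pm2\gamma}$, and hence within a factor $1\pm\eta$.

**Running Time.** It remains to bound the lengths of the stored numbers. The value $w(\omega)$ lies between the least of the values $p_a$ used and $n$ times the largest. At a leaf, each stored weight is therefore at least $2^{-|D|}/(2N)$, and their sum is at most $2n$.

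At an inner node, each stored weight is at least the product of the children's least weights, divided by $2N$. The sum of the weights is at most $2n$ times the product of the children's sums. By induction, on every run, each stored weight lies in
$$\big[\,2^{-m|D|}(2N)^{-s},\ (2n)^s\,\big].$$
Given the bound on significant bits, all weights have polynomial length. Since $s$, $n$, $N$ and $1/\gamma$ are polynomially bounded, so is the running time. ∎
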